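# The Smoothness Needed for Second-order Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider classification with L2 regularization in dimension at least three, with a non-negative convex loss that is not minimized at the origin. We show that the generalization error is second-order stable, for every regularization parameter $\lambda$ and uniformly in the distribution, if and only if the loss has a locally Lipschitz second derivative. The same condition characterizes the losses for which the true risk always obeys a two-sided Bernstein inequality with its own variance. We also characterize the losses for which this holds with a constant multiple of the variance. They include the squared hinge loss, but neither the hinge loss nor its Huberized version. Over losses whose first three derivatives are bounded by one, the optimal coefficient of the Bernstein remainder for the risk has order $\lambda^{-5/2}$.

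**Keywords:** stability, Bernstein inequality, lower bounds, regularization

## 1. Introduction and Main Results

Our subject is the algorithm

$$g(\mathbf x)=\arg\min_{w\in H}\frac1n\sum_{i=1}^n\ell(\langle x_i,w\rangle)+\lambda\|w\|^2 .$$

Here $H$ is a separable real Hilbert space of dimension at least three, the $x_i$ are independent with law $\mu$ on its unit ball, and $0<\lambda<1$. The loss $\ell:\mathbb R\to[0,\infty)$ is convex with $\ell(0)=1$, and $\ell'$ denotes its right derivative. If $0$ minimizes $\ell$ then $g=0$. We exclude this case and, after a reflection, assume $\ell'(0)<0$. The true risk and the generalization error are

$$L(\mathbf x)=E_{x\sim\mu}\,\ell(\langle x,g(\mathbf x)\rangle),\qquad \Delta(\mathbf x)=L(\mathbf x)-\frac1n\sum_i\ell(\langle x_i,g(\mathbf x)\rangle).$$

Bousquet and Elisseeff (2002) showed, without differentiating $\ell$, that replacing one sample point changes $L$ and $\Delta$ by $O(1/n)$. Maurer (2017b) showed that for $\ell\in C^3$ both are also *second-order stable*: the change caused by replacing one point itself changes by $O(1/n^2)$ when another point is replaced. The constants depend only on $\ell$ and $\lambda$.

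If these first and second differences of a function $f$ are bounded by $a/n$ and $b/n^2$, then (Maurer, 2017a,b) for $t\ge1$ and either sign

$$\Pr\Big\{\pm(f-Ef)>\sqrt{2\sigma^2(f)\,t}+\alpha t/n\Big\}\le e^{-t},\qquad \alpha=2(a/3+b). \tag{1}$$

Thus $\Delta$, and as Maurer remarks also $L$, obeys Bernstein's inequality with its true variance. When the derivatives of $\ell$ are bounded by one, his $\alpha$ has order $\lambda^{-4}$. He asks whether second differences can be bounded without differentiability, and how far the assumption on $\ell$ and the dependence on $\lambda$ can be improved.

We answer the first question, and we answer the second for the risk. For $K\ge1$ and $0<h\le1$, let $R_K(h)$ be the smallest $R\ge0$ such that

$$\Pr\Big\{\pm(L-EL)>K\sqrt{2\sigma^2(L)\,t}+R\Big\}\le e^{-t} \tag{2}$$

for either sign, all $\mu$, and all $n,t$ with $1\le t\le nh^2$. So $h$ stands for $\sqrt{t/n}$. The bounded difference inequality gives $R_K(h)=O(h)$, while (1) for $f=L$ says that $R_1(h)=O(h^2)$.

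Let $\mathcal D$ be the set, of full Lebesgue measure, on which $\ell'$ is differentiable. For a compact interval $S$ put

$$\omega_S(h)=\sup\{|\ell''(s)-\ell''(s')|:s,s'\in S\cap\mathcal D,\ |s-s'|\le h\},$$

and write $W=[-\lambda^{-1/2},\lambda^{-1/2}]$.

**Theorem 1** *The following hold for $0<h\le1$, with positive constants $c,C$ independent of $h$. "Small $\lambda$" means below a threshold depending only on $\ell$ and, where it appears, $S$.*

*(i) If $\ell'$ is not locally Lipschitz, then for small $\lambda$ and every $K$,*
$$ch\le R_K(h)\le Ch.$$

*(ii) If $\ell'$ is locally Lipschitz, then $R_1(h)\le Ch(h+\omega_W(h))$ for every $\lambda$. Conversely, for every compact interval $S$ and small $\lambda$,*
$$R_1(h)\ge ch\,(h+\omega_S(h)).$$

*(iii) If $\ell'$ is locally Lipschitz, then for every $\lambda$ there are a constant $K$ and compact intervals $S_1,S_2$ containing no zero of $\ell'$ such that $R_K(h)\le Ch(h+\omega_{S_1}(h)+\omega_{S_2}(h))$. Conversely, for every compact interval $S$ containing no zero of $\ell'$, small $\lambda$ and every $K$,*
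$$R_K(h)\ge ch\,(h+\omega_S(h)).$$

The optimal remainder therefore measures the modulus of continuity of $\ell''$. Since the lower bounds apply to each individual loss, they give exact characterizations.

**Corollary 2** *The following are equivalent.*

*(a) $\ell$ has a locally Lipschitz second derivative.*

*(b) For every $\lambda$, $\Delta$ is second-order stable, uniformly in $\mu$.*

*(c) For every $\lambda$, $R_1(h)=O(h^2)$.*

*Moreover, every $\lambda$ admits some $K$ with $R_K(h)=O(h^2)$ if and only if $\ell'$ is locally Lipschitz on $\mathbb R$ and $\ell''$ exists and is locally Lipschitz outside the set of minimizers of $\ell$.*

So no method can extend second-order stability appreciably beyond $C^3$. Four limitations of these results should be kept in mind.

1. They concern the tails of $L$ and the second differences of $\Delta$. They do not refute a tail bound for $\Delta$ with a rough loss, because the fluctuations we exploit come from $\lambda\|g\|^2$, which cancels in $\Delta$.
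2. The inequality (2) is two-sided, and the general lower bounds use $t$ proportional to $n$. For the hinge loss, the example below violates the upper tail bound at a fixed confidence level.
3. The bad distributions depend on $h$. Also, $\lambda$ must be small enough for the algorithm to reach the irregular part of $\ell$.
4. We have not optimized the constant $K$ in (iii), which our proof makes very large for small $\lambda$.

For the usual losses the upper and lower bounds match. For small $\lambda$ the orders are as follows.

| Loss | $R_1(h)$ | $R_K(h)$, $K$ large |
|---|---|---|
| $(1-s)_+^q$, $1\le q<2$, including the hinge | $h$ | $h$ |
| Huberized hinge | $h$ | $h$ |
| $(1-s)_+^q$, $2\le q<3$, including the squared hinge | $h^{q-1}$ | $h^2$ |
| $(1-s)_+^q$ with $q\ge3$, logistic, square | $h^2$ | $h^2$ |

The Huberized and the squared hinge loss are equally smooth. They differ because the second derivative of the former also jumps at a point where $\ell'\ne0$.

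The hinge loss shows the mechanism in its simplest form. Let $\lambda\le1/4$ and $\varepsilon_0=\frac12\sqrt{t/n}$, and let $\mu$ be uniform on two orthogonal vectors of squared length $4\lambda/(1+\varepsilon_0)$. If their sample frequencies are $(1\pm\varepsilon)/2$, their margins are $\min\{1,(1\pm\varepsilon)/(1+\varepsilon_0)\}$, so

$$L=\frac{2\varepsilon_0+(|\varepsilon|-\varepsilon_0)_+}{2(1+\varepsilon_0)} .$$

Integrating Hoeffding's inequality shows that $\sigma(L)$ and $EL-\min L$ are at most $e^{-t/16}/\sqrt n$. Yet for any large fixed $t$ and all large $n$, the central limit theorem gives $|\varepsilon|\ge2\varepsilon_0$ with probability above $e^{-t}$. On this event $L-\min L\ge\frac18\sqrt{t/n}$. The variance only registers the behavior of the loss near the typical margins, whereas the tail reaches further.

Our last result concerns the regularization parameter.

**Theorem 3** *There are absolute constants $c,C,\lambda_0>0$ with the following properties. If $\ell\in C^3$ and $|\ell'|,|\ell''|,|\ell'''|\le1$, then $R_1(h)\le C\lambda^{-5/2}h^2$ for all $\lambda$ and $h$. For every $\lambda\le\lambda_0$ there are such a loss and an $h$ for which*
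$$R_K(h)\ge c\lambda^{-5/2}h^2\qquad\text{whenever }1\le K\le c\lambda^{-1/2}.$$

The earlier work known to us gives sufficient conditions. Maurer and Pontil (2018) use second-order stability, with the same $\lambda^{-4}$, for variance estimation and normal approximation. Lipschitz Hessians are assumed by Koh et al. (2019) for influence functions and by Lei (2025) for second-order stability of stochastic gradient descent. For a fixed distribution, asymptotic normality is known for smooth losses (Hable, 2012) and for the hinge loss under density assumptions (Koo et al., 2008). Nguyen-Cung and Nguyen (2026) derive variance-sensitive bounds on $\Delta$ from first-order stability alone, but these do not compare the deviations of $L$ with $\sigma(L)$.

Our upper bounds start from the usual linearization of M-estimators, and Lemma 5 uses the change of measure of Bahadur (1960). The main new ingredient is a construction of distributions with prescribed margins for which the risk has no first-order fluctuation.

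Section 2 proves the lower bounds and Corollary 2. Appendix A proves the upper bounds, and Appendix B lists the notation.

## 2. Proofs

Since $R_K$ is nondecreasing, it suffices to prove the lower bounds of Theorem 1 for small $h$. By subdivision, $\omega_S(ah)\le(1+a)\omega_S(h)$. If $\ell'$ is Lipschitz on $S$, $s$ is interior to $S$ and $s+y\in S$, then

$$|\ell'(s+y)-\ell'(s)-\ell''(s)y|\le|y|\,\omega_S(2|y|), \tag{3}$$

because difference quotients of $\ell'$ are averages of $\ell''$. This remains true for $s\notin\mathcal D$ if $\ell''(s)$ is read as the upper right Dini derivative of $\ell'$.

**Lemma 4** *If $\ell'$ is locally Lipschitz, then for every $\lambda$ and $K$ there is $c>0$ with $R_K(h)\ge ch^2$.*

**Proof** Let $\mu=(1-p)\delta_x+p\delta_0$, where $\|x\|=1$, $n=\lceil t/h^2\rceil$ and $p=2e^{-t}/n$. If the sample contains $N$ zeros, then $g=w_Nx$ with $2\lambda w_N=-(1-N/n)\ell'(w_N)$. Subtracting the equations for $w_0$ and $w_N$ shows that $w_0-w_N$ is of exact order $N/n$. As $\ell'(w_0)<0$, so is $L-\min L$.

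Now $\Pr\{N\ge1\}>e^{-t}$ and $EN^2\le4e^{-t}$. Hence $R_K(h)\ge(c-CK\sqrt t\,e^{-t/2})/n$, and it remains to fix a large $t$. ■

**Configurations.** It is convenient to prescribe the margins and then adapt the inner product to them. Let $z$ be a random vector in $\mathbb R^d$, $d\le3$, on a finite probability space with measure $\mu$ and expectation $E$. Suppose that its first coordinate $s$ lies in $\mathcal D$, and put $m=-\ell'(s)$ and $k=\ell''(s)$.

A *configuration* consists of such a $z$, a symmetric positive definite matrix $Q$, a vector $u$ and a number $\kappa>0$ with

$$Qe_1=E[mz],\qquad Au=\kappa Qe_1,\qquad\text{where }A=Q+E[kzz^\top]. \tag{4}$$

We write $r=u\cdot z$ and $\Lambda(\theta)=E\ell(z\cdot\theta)$. The substitution $x=\sqrt{2\lambda}\,Q^{-1/2}z$, $w=Q^{1/2}\theta/\sqrt{2\lambda}$ turns the regularized risk into $\Lambda(\theta)+\theta\cdot Q\theta/2$. By (4) its minimizer is $e_1$. The vectors $x$ lie in the unit ball provided $2\lambda\|Q^{-1}\|\max|z|^2\le1$.

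A *tilt* is a probability measure $\nu=(1+\varepsilon\tau)\mu$, where $E\tau=0$. Write $e_1+v$ for the minimizer under $\nu$, and put $\bar\varepsilon=|\varepsilon|E[|\tau||z|]$. The increase of the $\mu$-objective from $e_1$ to $e_1+v$, and that of the $\nu$-objective from $e_1+v$ to $e_1$, are each at least $v\cdot Qv/2$. Their sum is $-\varepsilon E[\tau(\ell(s+z\cdot v)-\ell(s))]=O(\bar\varepsilon|v|)$. Therefore

$$|v|=O(\bar\varepsilon),\qquad \Lambda(e_1+v)-\Lambda(e_1)=-e_1\cdot Qv+O(\bar\varepsilon^2). \tag{5}$$

The same argument shows that $v$ is continuous in $\varepsilon$.

By optimality there are numbers $\tilde m\in-\partial\ell(s+z\cdot v)$ with $Q(e_1+v)=E[(1+\varepsilon\tau)\tilde mz]$. Let $\rho=m-\tilde m-k\,z\cdot v$, which is the Taylor remainder of $\ell'$ at $s$. Then

$$Av=\varepsilon E[\tau\tilde mz]-E[\rho z]. \tag{6}$$

Multiplying by $u$ and using (4) and (5), we obtain

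$$\kappa\big(\Lambda(e_1+v)-\Lambda(e_1)\big)=-\varepsilon E[\tau\tilde mr]+E[\rho r]+O(\bar\varepsilon^2). \tag{7}$$

**Lemma 5** *Suppose that a configuration is realized in the unit ball, and that a tilt has relative entropy $\mathcal K=\mathrm{KL}(\nu\|\mu)<h^2$. Then*

$$\kappa\,|\Lambda(e_1+v)-\Lambda(e_1)|\le K\sqrt{2\,\mathrm{Var}(mr)\,\mathcal K}+\kappa R_K(h).$$

**Proof** The empirical measure $\mu_n$ is itself a tilt. Since all margins lie in $\mathcal D$, (7) gives
$$\kappa(L-\Lambda(e_1))=-(\mu_n-\mu)[mr]+o(\|\mu_n-\mu\|).$$
The error is also bounded by $C\|\mu_n-\mu\|$, and $\sqrt n\|\mu_n-\mu\|$ is bounded in $L^4$. Thus $EL\to\Lambda(e_1)$ and $n\sigma^2(L)\to\mathrm{Var}(mr)/\kappa^2$.

Under $\nu^n$, the same function $L$ tends in probability to $\Lambda(e_1+v)$, and $n^{-1}\ln(d\nu^n/d\mu^n)$ tends to $\mathcal K$. So under $\mu^n$, $L$ falls in any given neighborhood of $\Lambda(e_1+v)$ with probability at least $e^{-n\mathcal K-o(n)}$. Apply (2) with $t=na$, where $\mathcal K<a<h^2$. Let $n\to\infty$, and then $a\downarrow\mathcal K$. ■

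We will use the standard estimates $\mathcal K\le\varepsilon^2E\tau^2$ and $\mathcal K=\varepsilon^2E\tau^2/2+O(|\varepsilon|^3)$.

**Configurations without variance.** Lemma 5 is strongest when $mr$ is constant. Let $I=\{s>0:\ell'(s)<0\}=(0,s^*)$. We call $\ell$ *curved* if $\ell''(s_1)>0$ for some $s_1\in I\cap\mathcal D$, and *flat* otherwise.

Suppose first that $\ell$ is curved. For $z=(s,r,\beta)$ define

$$u=e_2,\quad \kappa=\frac{E[mr]+E[krs]}{E[ms]},\quad Qe_1=E[mz],\quad Qe_2=E[(\kappa m-kr)z],\quad Q_{33}=1. \tag{8}$$

The choice of $\kappa$ makes $Q_{12}=Q_{21}$, so (8) defines a symmetric matrix satisfying (4). It remains to arrange positivity. If $r=1/m$, put $\psi=k/m^2$. The upper left block of $Q$ is then

$$\begin{pmatrix}E[ms]&1\\1&\kappa-E\psi\end{pmatrix},\qquad\text{with determinant }\mathrm{Cov}(ms,\psi). \tag{9}$$

On $(-\infty,0)$ the function $1/m$ is bounded and monotone, so its derivative $\psi$ is integrable. Hence some negative $s_2\in\mathcal D$ has $\psi(s_2)<\psi(s_1)$. Distribute $s$ on $\{s_1,s_2\}$, giving $s_2$ a positive weight so small that $E[ms]>0$. Both $ms$ and $\psi$ are larger at $s_1$. So (9) is positive definite, and in particular $\kappa>0$.

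Taking $r=1/m$ and $\beta=0$ gives the *plain base*. Dividing its atom at $s_1$ into two halves with $\beta=\pm1$ gives the *split base*. Both are configurations, with $Q$ and $A$ block diagonal. If $E[mz]$ and $E[kzz^\top]$ are changed slightly, (8) still gives a configuration.

If $\ell$ is flat, we take $z=(s,\beta)$ with $s\in I\cap\mathcal D$, and set $u=e_1$, $\kappa=1$, $Qe_1=E[mz]$ and $Q_{22}=1$. Then $A=Q$ and (4) holds. The split base now has a constant $s$ and a uniform sign $\beta$.

A flat loss has an interval $[a_1,a_2]$, with $0<a_1<a_2\le s^*$, on which $\ell'$ is not Lipschitz. Indeed $\ell''=0$ almost everywhere on $I$, while either $s^*<\infty$ and $\ell'(s^*)\ge0$, or $s^*=\infty$ and $\ell\ge0$ forces $\ell'(s)\to0$. In particular, a loss with locally Lipschitz derivative is curved.

For either split base, $mr$ is constant and

$$A^{-1}E[\beta mz]=b\,e_d\quad\text{for some }b>0. \tag{10}$$

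In the next three proofs we add one or two atoms to a base, and rescale the old weights proportionally. The quantities $z,Q,Q^{-1},A,\kappa,\kappa^{-1}$ remain bounded in terms of $\ell$ and $S$. Hence one threshold for $\lambda$ suffices, and the constants in (5) and (7) are uniform. We will also have $\tilde m-m=O(|v|)$ wherever $\tau\ne0$. So $\tilde m$ may be replaced by $m$ in the first terms on the right of (6) and (7), at a cost $O(\bar\varepsilon^2)$.

**Proof** [of the lower bound in Theorem 1 (i)] Let $J$ be a compact interval on which $\ell'$ is not Lipschitz, with $J=[a_1,a_2]$ in the flat case. Let $J'$ extend $J$ slightly to the left, staying away from $0$ in the flat case.

To the split base add an atom $z_0=(s_0,1,1)$, or $z_0=(s_0,1)$ in the flat case, with $s_0\in J'\cap\mathcal D$. We give it a weight $p$ with $p(1+k_0)\le p_0$, where $p_0$ is a small constant and the subscript on $k_0,\rho_0$ refers to this atom. Let $\tau=\beta$ on the base, $\tau=0$ at $z_0$, and $\varepsilon=h/2$.

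Then $\mathrm{Var}(mr)=O(p)$, $E[\tau mr]=0$, and $\rho=o(h)$ on the base. By (7) and Lemma 5,

$$R_K(h)\ge c\,p|\rho_0|-CK\sqrt p\,h-o(h).$$

It suffices to choose $s_0$ and $p$, depending on $h$, so that $p\to0$ and $p|\rho_0|\ge ch$.

Put $y=z_0\cdot v$ and $\eta=bh/8$. For small $p_0$, (6) and (10) give $y\ge2\eta-Cp|\rho_0|-o(h)$. If $y\le\eta$, this already implies $p|\rho_0|\ge ch$. We make our choice so that $y>\eta$ implies it too.

If $\ell''$ is unbounded on $J'\cap\mathcal D$, which cannot happen in the flat case, choose $k_0\ge h^{-2}$ and $p=p_0/(1+k_0)$. Then $p\rho_0=O(h^2)-pk_0y$ and $pk_0\ge p_0/2$, as required.

Suppose now that $\ell''$ is bounded there. The supremum of the increments of $\ell'$ over subintervals of $J$ of length $\eta/2$, divided by $\eta$, tends to infinity. Otherwise, covering by such intervals along a sequence $\eta\to0$ would show that $\ell'$ is Lipschitz on $J$. Take $s_0\in\mathcal D$ just to the left of a nearly extremal interval. Then $D=\ell'(s_0+\eta)-\ell'(s_0)$ satisfies $D/\eta\to\infty$, and we set $p=\eta/D$. If $y>\eta$, convexity gives $p\rho_0\ge pD-pk_0y=\eta-o(h)$. ■

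**Proof** [of the lower bound in Theorem 1 (iii)] Let $s_\pm\in S\cap\mathcal D$ with $|s_+-s_-|\le h$, and put $\Gamma=|k_+-k_-|$. To the plain base add the atoms $z_\pm=(s_\pm,1/m_\pm,\pm1)$, each of weight $p/2$, and let $\tau=\beta$. Then $mr=1$ everywhere. The weight $p$ will be a small constant, and $h$ is small in terms of $p$. Only constants written $C_p$ depend on $p$.

Put $\zeta=p\varepsilon$ and consider $|\zeta|\le Ch$, so that $|v|=O(|\zeta|)$. We have $E[\tau mz]=p(m_+e_3+O(h))$. We also have $E[\rho z]=O(p|v|)$, because $\ell'$ is locally Lipschitz and $\rho=o(|v|)$ on the base. Thus (6) reads
$$Av=\zeta\,(m_+e_3+O(p+h)).$$
Since $|m_+|$ and $(A^{-1})_{33}$ are bounded below, continuity shows that $y=v_3$ takes every value in $[-2h,2h]$ for some $|\zeta|\le Ch$.

Fix such a $y$. Let $\bar v$ and $\bar z$ denote the first two coordinates of $v$ and $z$, and set

$$N(y)=\ell'(s_++y)+\ell'(s_--y)-\ell'(s_+)-\ell'(s_-)-(k_+-k_-)y .$$

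Then $\rho_++\rho_-=N(y)+O(|\bar v|)$. On the base $\beta=0$, so there $\rho=o(|\bar v|)$. Since $\rho_\pm=O(h)$ and $\bar z_+-\bar z_-=O(h)$, it follows that

$$E[\rho\bar z]=\tfrac p2N(y)\bar z_++O(p|\bar v|+h^2). \tag{11}$$

By (8), $A_{13}=E[(m+ks)\beta]=O(p\Gamma+h)$ and $A_{23}=\kappa E[m\beta]=O(h)$. Also $\varepsilon E[\tau\tilde m\bar z]=O(h^2)$. For small $p$, the first two rows of (6) therefore give
$$|\bar v|\le C\big(p|N(y)|+p\Gamma h+h^2\big).$$

On the other hand, (7) and Lemma 5 give $|E[\rho r]|\le C(R_K(C_ph)+h^2)$. Insert both estimates in the second coordinate of (11), and absorb the term of order $p^2|N(y)|$. The result is

$$|N(y)|\le C_p\big(R_K(C_ph)+h^2\big)+Cp\,\Gamma h .$$

Apply this to $y=h$ and to $y^*=s_--s_+-h\in[-2h,0]$. Passing from $y$ to $y^*$ merely exchanges the first two terms of $N$, so
$$|N(y)-N(y^*)|=\Gamma(y-y^*)\ge\Gamma h.$$
For a small fixed $p$ we conclude that $h\,\omega_S(h)\le C_p(R_K(C_ph)+h^2)$. Rescaling $h$ and using Lemma 4 completes the proof. ■

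Near a zero of $\ell'$ the choice $r=1/m$ is unavailable. For $K=1$ we can instead choose the tilt so that its linear effect uses up the whole variance term.

**Proof** [of the lower bound in Theorem 1 (ii)] Let $\gamma>0$ be a small constant. In the split base replace $r$ by $(1+\gamma\beta)/m$. Add an atom $z_0=(s_0,r_0,1)$ of weight $\gamma^2$, with $s_0\in S\cap\mathcal D$ and $r_0=\pm1$, and put

$$\tau=(mr-E[mr])/\gamma .$$

Then $\tau=\beta+O(\gamma)$ on the base and $\tau=O(1/\gamma)$ at $z_0$. By (6) and (10), $z_0\cdot v=\varepsilon(b+O(\gamma))+o(|\varepsilon|)$. Fix a small $\gamma$, on which constants may now depend. For either $r_0$, every nonzero $y\in[-h,h]$ equals $z_0\cdot v$ for some $\varepsilon$ of the same sign with $|\varepsilon|\le Ch$.

We have $E[\tau mr]=\gamma E\tau^2$ and $\sqrt{2\,\mathrm{Var}(mr)\mathcal K}=|\varepsilon|\gamma E\tau^2+O(\varepsilon^2)$. So (7) and Lemma 5 give

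$$\big|-\varepsilon\gamma E\tau^2+E[\rho r]\big|\le|\varepsilon|\gamma E\tau^2+C\big(R_1(Ch)+h^2\big).$$

By Lemma 4 it follows that $-\mathrm{sgn}(y)E[\rho r]\le CR_1(Ch)$.

The derivative $\ell'$ has no zeros near $s_1$ and $s_2$. Hence (3) and the lower bound in (iii) show that $|\rho|\le CR_1(Ch)$ on the base. At $z_0$ the remainder is $\ell'(s_0+y)-\ell'(s_0)-\ell''(s_0)y$, which does not depend on $r_0$. Using both signs of $r_0$, we get

$$|\ell'(s_0+y)-\ell'(s_0)-\ell''(s_0)y|\le CR_1(Ch)\qquad(s_0\in S\cap\mathcal D,\ |y|\le h).$$

If $s_0,s_0'\in S\cap\mathcal D$ are within $h/2$ of each other, the tangents to $\ell'$ at both points approximate $\ell'$ to this accuracy at $s_0$ and at $s_0+h/2$. Comparing their slopes gives $h\,\omega_S(h/2)\le CR_1(Ch)$. Rescale $h$ and use Lemma 4. ■

**Proof** [of Corollary 2] For $\ell\in C^3$, (b) follows from Proposition 5 of Maurer (2017b), whose constant depends only on $\lambda$ and on bounds for the first three derivatives on $W$. Under (a), mollify $\ell$ and renormalize it. These bounds remain uniform, and the minimizers converge by strong convexity. This proves (b).

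Assume (b). Subtracting the function $\Delta$ for the law $\delta_0$ from that for $\mu$ leaves $L-1$. So $L$ is second-order stable, and (1) gives (c).

Assume (c). By Theorem 1 (i), $\ell'$ is locally Lipschitz. By (ii), $\omega_S(h)=O(h)$ for every $S$. So $\ell''$ extends from $\mathcal D$ to a locally Lipschitz function, of which $\ell'$ is a primitive. This is (a).

The last assertion follows in the same way from (i) and (iii). ■

**Proof** [of the lower bound in Theorem 3] First consider the loss defined by

$$\ell(0)=1,\qquad\ell'(0)=-\tfrac14,\qquad\ell''(s)=\big(\tfrac12-|s-\tfrac32|\big)_+ .$$

It is positive, affine on $(-\infty,1]$ and constant on $[2,\infty)$. Let $z$ be uniform on the four points

$$(\tfrac12,4,B),\qquad(\tfrac12,4,-B),\qquad(\tfrac32,8,0),\qquad z_0=(2,B,B),$$

and use (8). At $z_0$ we have $m=k=0$, so this atom contributes nothing to $Q$ or $A$. On the other atoms $mr=1$, and $(ms,\psi)$ takes the values $(\frac18,0)$ and $(\frac3{16},32)$. By (9), applied to these three atoms, we have a configuration. The matrices $Q$ and $A$ are block diagonal and independent of $B$, with $A_{33}=1$. We may therefore take $B=c_1\lambda^{-1/2}$ for an absolute constant $c_1$.

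Let $\tau=1,-1,0,0$ on the four atoms. Let $\varepsilon=-h$ with $h=aB^{-4}$, where $a$ is a small absolute constant. By (5), $|v|=O(hB)$, so all margins move by $O(hB^2)$. Consequently $\rho=0$ and $\tilde m=m$ on the first two atoms, $\rho=O(h^2B^2)$ on the third, and $\rho_0=O(h^2B^4)$. Now (6) gives

$$v=-\tfrac18hBe_3+O(h^2B^5),\qquad y=z_0\cdot v=-\tfrac18hB^2(1+O(a)).$$

Hence $\rho_0=\ell'(2+y)=-y^2/2\le-ch^2B^4$. Since $E[\tau mr]=0$, $\mathrm{Var}(mr)\le1$ and $\mathcal K\le h^2/2$, (7) and Lemma 5 yield

$$R_K(h)\ge ch^2B^5-Ch^2B^2-CKh .$$

As $h^2B^5=aBh$, this is at least $ch^2B^5/2$ when $B$ is large and $K$ is at most a small multiple of $B$.

To obtain a smooth loss, convolve $\ell$ with a smooth symmetric probability density supported in $[-\lambda^2,\lambda^2]$, and move the first coordinate of $z_0$ to $2+\lambda^2$. Then still $m=k=0$ at $z_0$, and $Q$ and $A$ change by $O(\lambda^2)$. Since $|y|$ has order $\lambda$, we have $\rho_0\le-(|y|-2\lambda^2)^2/2\le-y^2/8$ for small $\lambda$. The rest of the argument is unchanged. ■

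## Appendix A. Linearization

For a law $\nu$ on the unit ball, let $F_\nu$ be the regularized risk and $w_\nu$ its minimizer. Strong convexity gives $2\lambda\|w_\nu\|^2\le F_\nu(0)=1$, so all margins are interior to $W$. Let $c'$ be the Lipschitz constant of $\ell$ on $W$. Replacing one point changes $L$ by at most $c'^2/(\lambda n)$ (Bousquet and Elisseeff, 2002). The bounded difference inequality then gives $R_K(h)\le Ch$, which completes Theorem 1 (i).

For the other upper bounds we must avoid a union bound, which would spoil the constant in front of the variance. We write $\|\cdot\|_q$ for the $L^q$ norm over the sample.

**Lemma 6** *Let $t\ge1$ and $f=\mathrm{const}+(\mu_n-\mu)\varphi+Z$, where $|\varphi|\le b$ and $\|Z\|_q\le a\sqrt{q/n}$ for $q\in\{2,2t\}$. Then for either sign*

$$\Pr\Big\{\pm(f-Ef)>\sqrt{2\sigma^2(f)t}+6a\sqrt{t/n}+bt/n\Big\}\le e^{-t}.$$

**Proof** Let $X=(\mu_n-\mu)\varphi$, and let $\mathcal E$ be any event of probability at least $e^{-t}$. Jensen's inequality and Bernstein's bound on the moment generating function (Boucheron et al., 2013, Chapter 2) give

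$$E[X\mid\mathcal E]\le\inf_{\theta>0}\frac{t+\ln Ee^{\theta X}}\theta\le\sqrt{2\sigma^2(X)t}+\frac{2bt}{3n}.$$

By Hölder's inequality, $E[Z-EZ\mid\mathcal E]\le\sqrt e\,\|Z\|_{2t}+\|Z\|_2$. Also $\sigma(X)\le\sigma(f)+\|Z\|_2$. So $E[f-Ef\mid\mathcal E]$ is at most the stated threshold, and $\mathcal E$ cannot be the event that this threshold is exceeded. The same applies to $-f$. ■

**Proof** [of the upper bounds in Theorem 1 (ii) and Theorem 3] Let $c''$ be the Lipschitz constant of $\ell'$ on $W$. We now work in $H$, with $\Lambda(w)=\mu[\ell(\langle x,w\rangle)]$. Put $w=w_\mu$, $v=g-w$, $s=\langle x,w\rangle$ and $k=\ell''(s)$, understood as in (3). Define

$$A=2\lambda+\mu[k\,x\otimes x],\qquad u=2\lambda A^{-1}w,\qquad\varphi=\ell'(s)\langle u,x\rangle,$$
$$\xi=(\mu_n-\mu)[\ell'(s)x],\qquad\rho=\ell'(s+\langle x,v\rangle)-\ell'(s)-k\langle x,v\rangle .$$

Let $A_n$ be defined like $A$, with $\mu_n$ in place of $\mu$. We have $\|u\|\le\lambda^{-1/2}$, and strong convexity gives $\|v\|\le\|\xi\|/(2\lambda)$.

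Optimality of $g$ reads $\xi+A_nv+\mu_n[\rho x]=0$. Since $\nabla\Lambda(w)=-2\lambda w=-Au$, it follows that $L=\Lambda(w)+(\mu_n-\mu)\varphi+Z$, where

$$|Z|\le\tfrac12c''\|v\|^2+\|(A_n-A)u\|\,\|v\|+\|u\|\,\mu_n|\rho| . \tag{12}$$

If a Hilbert-valued function $\Phi$ is bounded in norm by $b$, then $\|(\mu_n-\mu)\Phi\|_q\le Cb\sqrt{q/n}$ with an absolute $C$. This follows from the second moment and the bounded difference inequality. It applies to $\xi$ and to $(A_n-A)u$, and products are handled by the Cauchy–Schwarz inequality.

By (3), $|\rho|\le\|v\|(1+2\|v\|/h)\,\omega_W(h)$. For $2\le q\le2t\le2nh^2$, (12) therefore gives
$$\|Z\|_q\le C(h+\omega_W(h))\sqrt{q/n}.$$
Lemma 6 now proves the upper bound in (ii).

Under the assumptions of Theorem 3 we have $|\rho|\le\|v\|^2/2$. The three terms of (12) then have $L^q$ norms at most $Cq/n$ times $\lambda^{-2}$, $\lambda^{-3/2}$ and $\lambda^{-5/2}$ respectively, with $C$ absolute. Apply Lemma 6 with $a=C\lambda^{-5/2}h$ and $b=\lambda^{-1/2}$. ■

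It remains to show that margins near a minimizer of the loss create enough variance to compensate for any irregularity of $\ell''$ there.

**Proof** [of the upper bound in Theorem 1 (iii)] Choose $\bar s>0$ with $\ell'(\bar s)\le\ell'(0)/2$. For a small $\gamma\in(0,|\ell'(0)|/2)$ there is $c_0>0$ such that

$$\langle w,T^{-1}(2\lambda w+e)\rangle\ge\|w\|\Big(\frac{2\lambda\|w\|}{2\lambda+c''}-\frac\gamma{2\lambda}\Big)\ge c_0 \tag{13}$$

whenever $\|w\|\ge\bar s$, $\|e\|\le\gamma$ and $T$ is self-adjoint with $2\lambda\le T\le2\lambda+c''$.

The set $\{s\in W:|\ell'(s)|\ge\gamma/2\}$ is a union of two compact intervals $S_1,S_2$, possibly equal. Put $\omega=\omega_{S_1}(h)+\omega_{S_2}(h)$, $G=\{x:|\ell'(\langle x,w\rangle)|\le\gamma\}$ and $p=\mu(G)$. If $p>0$ then $\|w\|\ge\bar s$, so (13) is available.

We always have $|\rho|\le c''\|v\|$. If $x\notin G$ and $c''\|v\|\le\gamma/2$, then (3) applies on $S_1$ or $S_2$. Hence in all cases

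$$|\rho|\le\|v\|(1+2\|v\|/h)\,\omega+C\|v\|^2+c''\|v\|1_G .$$

Writing $\mu_n(G)=p+(\mu_n-\mu)(G)$, we see that Lemma 6 applies with $a=C(h+\omega+p)$.

For $x\in G$, (13) gives $\varphi(x)-\mu\varphi=\langle u,\ell'(s)x+2\lambda w\rangle\ge2\lambda c_0$. Therefore

$$\sqrt n\,\sigma(L)\ge2\lambda c_0\sqrt p-C(h+\omega+p).$$

If $p$ is at most a small constant $p_0$, this implies $p\le\sqrt n\,\sigma(L)+C(h+\omega)$. Substituting in Lemma 6 gives (2) with a constant $K$ and $R=Ch(h+\omega)$.

For $p>p_0$ we bound the variance from below by the method of Chapman and Robbins (1951). Let $M$ be a large constant and suppose $n\ge M^2$. Put $\varepsilon=M/\sqrt n$ and $\nu=(1-\varepsilon)\mu+\varepsilon\mu(\cdot\mid G)$.

Then $\nabla F_\nu(w)=\varepsilon(2\lambda w+e)$ with $\|e\|\le\gamma$. Also $-\nabla F_\nu(w)=T(w_\nu-w)$ for an operator $T$ as in (13), formed from difference quotients of $\ell'$. By convexity and (13),

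$$\Lambda(w_\nu)-\Lambda(w)\ge-2\lambda\langle w,w_\nu-w\rangle\ge2\lambda c_0M/\sqrt n .$$

Under either law, $g$ is within $C/\sqrt n$ in mean of the corresponding minimizer. For large $M$, the expectations of the function $L=\Lambda(g)$ under $\nu^n$ and $\mu^n$ therefore differ by at least $1/\sqrt n$.

The second moment of $d\nu^n/d\mu^n$ is at most $(1+\varepsilon^2/p_0)^n\le e^{M^2/p_0}$. So the Cauchy–Schwarz inequality gives $n\sigma^2(L)\ge e^{-M^2/p_0}$. The bounded difference inequality now yields (2) with a constant $K$ and $R=0$.

Finally, if $n<M^2$ then $h>1/M$, and the general remainder $Ch$ is at most $CMh^2$. ■

## Appendix B. Table of notation

| Symbol | Meaning | Defined in |
|---|---|---|
| $L,\ \Delta$ | true risk, generalization error | Section 1 |
| $R_K(h)$ | optimal Bernstein remainder | (2) |
| $\mathcal D,\ \omega_S$ | domain and modulus of continuity of $\ell''$ | Section 1 |
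| $W$ | $[-\lambda^{-1/2},\lambda^{-1/2}]$ | Section 1 |
| $s,\ m,\ k$ | margin, $-\ell'(s)$, $\ell''(s)$ | Section 2 |
| $Q,\ A,\ u,\ \kappa,\ r$ | data of a configuration | (4) |
| $\Lambda$ | risk as a function of the parameter | Section 2 |
| $\varepsilon,\ \tau,\ \mathcal K$ | size, direction and relative entropy of a tilt | Section 2 |
| $v,\ \rho$ | displacement of the minimizer, Taylor remainder of $\ell'$ | (5), (6) |
| $\mu_n$ | empirical measure | Lemma 5 |
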